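# Self-Financing Time-Sensitive Influence Maximization in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-Sensitive Influence Maximization (TSIM) values early activations above late ones, partly because an early sale returns the investment sooner. We ask what happens when this return is used to buy more seeds. In the Self-Financing TSIM problem, seeds are scheduled in advance over $T$ time steps, and spending is limited at every step by the initial capital plus the expected revenue so far.

Let $s_0=1$ and $s_{t+1}=1-e^{-s_t}$, so that $s_T\sim 2/T$. We give a randomized polynomial-time $(s_T-\varepsilon)$-approximation under the Delayed Independent Cascade and Delayed Linear Threshold models. It requires the capital to exceed a polynomial in $T$, $1/\varepsilon$ and the number of hops a cascade can make within the horizon. With probability $1-\varepsilon$, the schedule is also paid for by its realized revenue. Under the cascade model, with zero delays allowed, $s_T$ is optimal for every fixed freshness function of horizon $T$ unless NP ⊆ BPP. Under the same model and assumptions, exponential freshness admits no constant ratio, but any fixed discount on the price of seeds restores one, which we determine exactly.

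**Keywords**

Approximation threshold; Branching process; Influence maximization; Reinvestment; Time-sensitive diffusion

## 1. Introduction

A company that markets a product through a social network pays a few users, the seeds, and relies on them to influence others. Choosing the seeds under a given budget is the influence maximization problem [1]. Mohammadi, Saraee and Mirzaei [2] made this problem time-sensitive. They added edge delays to the standard diffusion models and weighted each activation by a decreasing freshness function of its time. For the resulting TSIM problem they obtained the ratio $1-1/e$ with a greedy algorithm.

One reason given in [2] for preferring early activations is a faster return on investment. However, the money that returns plays no part in the model, since the budget is fixed beforehand. A company that is short of cash wants early sales because they pay for the next seeds. This raises the following question: *how well can a time-sensitive campaign be planned when it has to finance itself?*

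Reinvestment changes the effect of approximation. A planner who obtains $1-1/e$ of the best revenue in one step has less to spend in the next, and loses again on the smaller amount. One might therefore expect a ratio of $(1-1/e)^T$ after $T$ steps. We show that the correct ratio is about $2/T$. It equals the probability that a critical Poisson branching process survives for $T$ generations.

To state the results, let seeds be available to the algorithm at $1/\rho$ times the price paid by the optimum, where $\rho\ge1$. The case $\rho=1$ is ordinary approximation. Define

$$s_0=1,\qquad s_{t+1}=1-e^{-\rho s_t}. \tag{1}$$

Our contributions are as follows:

- We define the Self-Financing TSIM problem for schedules that are fixed in advance.
- We give a polynomial-time algorithm for both delayed models, assuming sufficiently large capital (condition (8)). For freshness $\mathit{ff}(t)$, it achieves $1-\varepsilon$ times the optimum for the damped freshness $s_{t+1}\mathit{ff}(t)$. With probability $1-\varepsilon$, its schedule never runs out of cash.
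- Under the cascade model with zero delays allowed, we prove that $s_T$ is the exact approximation threshold for every fixed freshness function of horizon $T$, unless NP ⊆ BPP.
- For exponential freshness under the cascade model, with the same capital and complexity assumptions, we prove that the threshold is $\lim_t s_t$. This is zero for $\rho=1$ and positive for every $\rho>1$.

Section 2 describes earlier work. Section 3 defines the problem and proves the hardness result and the algorithmic guarantee. Section 4 derives the thresholds, and Section 5 lists open questions.

## 2. Related works

Kempe et al. [1] obtained the ratio $1-1/e$ for a fixed budget. It is optimal under independent cascades by Feige's theorem [3], and it can now be reached in nearly linear time [4]. The same ratio holds with deadlines [5] and with decaying values [2,6,7].

Several works spread the seeding over time. Sun et al. [8] give each round its own budget, and Auletta et al. [9] divide one budget among the rounds. In profit maximization [10], the cost of the seeds is subtracted from the revenue. In none of these does revenue determine what can be bought later. Reinvestment has been studied in capital budgeting [11] and in incremental games [12], where returns add up and there are no overlapping audiences. We know of no earlier approximation result for influence maximization with reinvestment.

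Our solvency guarantee needs a lower-tail bound on the spread. Zhang et al. [13] obtain probabilistic coverage guarantees whose error depends on how concentrated the spread is. Sadeh et al. [14] bound the variance in terms of the number of hops and the largest influence of one node. We instead enforce concentration by buying a small reserve of seeds.

We use several known techniques. Independent rounding of a covering linear program goes back to Goemans and Williamson [15], and scaling a fractional solution to reduce conflicts is standard in contention resolution [16]. The last step of our hardness proof is the repeated-covering argument of [3,17]. The tail bound combines the ghost field of percolation theory [18] with the Laplace-transform argument behind Janson's inequality [19]. Greedy maximization of a sum of truncated objectives follows Krause et al. [20].

## 3. Material and methods

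Let $G=(V,E)$ be a directed graph on $n$ nodes. As in [2], each edge $(u,v)$ has an integer delay $d_{uv}\ge0$. A *world* $\omega$ is obtained by letting each node choose its live incoming edges, independently of the other nodes.

- In the Delayed Independent Cascade (DIC) model, each edge $(u,v)$ is live independently with probability $p_{uv}$.
- In the Delayed Linear Threshold (DLT) model, $v$ chooses at most one edge, taking $(u,v)$ with probability $w_{uv}$.

We write $\mathrm{dist}_\omega(v,w)$ for the least total delay of a live path from $v$ to $w$. A *freshness function* $\mathit{ff}$ is a nonnegative, nonincreasing function on the nonnegative integers. It has *horizon* $T$ if $\mathit{ff}(T-1)>0=\mathit{ff}(T)$.

We use two published results.

**Theorem 1** [21]. Let $F$ be monotone and submodular, and let $|H^*|\le\kappa$. The set $H$ obtained by $i$ greedy steps satisfies $F(H)\ge F(H^*)-e^{-i/\kappa}\,(F(H^*)-F(\emptyset))$.

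**Theorem 2** [22, Corollary 1.5]. For every $\alpha>0$, it is NP-hard to approximate Set Cover within $(1-\alpha)\ln N$, where $N$ is the size of the instance.

We also use summation by parts in the following form. If $x_0\ge\dots\ge x_t\ge0$, then

$$\sum_{i\le j}\alpha_i\le\sum_{i\le j}\beta_i\ \text{ for all } j\le t\quad\Longrightarrow\quad\sum_{i\le t}x_i\alpha_i\le\sum_{i\le t}x_i\beta_i. \tag{2}$$

### 3.1. Problem definition and properties

A *schedule* $X$ is a finite set of pairs $(v,j)$, meaning that $v$ is seeded at step $j$. Node $w$ becomes active at time

$$\tau_X(w)=\min_{(v,j)\in X}\big(j+\mathrm{dist}_\omega(v,w)\big).$$

For seeds at time 0, this is the live-edge description of [2]. Under DIC it extends to schedules directly. Under DLT, suppose that edges of total weight $W$ have reached a node without activating it. Further weight $w$ then activates it with conditional probability $w/(1-W)$, both under thresholds and under live edges. Induction over the arrivals gives the equivalence.

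Let $N_X(t)$ be the number of nodes active by step $t$, with $N_X(-1)=0$. Let $C_X(t)$ be the number of pairs $(v,j)\in X$ with $j\le t$. The *realized value* of $X$ is $\sum_w \mathit{ff}(\tau_X(w))$, where nodes never activated contribute nothing. Its expectation is the propagation value $PV(X)$.

A seed costs 1 and the initial capital is $b\ge1$. Every activated node pays $r>0$, which can be spent from the next step on.

**Definition 1.** A schedule $X$ is *$\rho$-feasible* if

$$C_X(t)\le\rho\,\big(b+r\,\mathbb E N_X(t-1)\big)\qquad\text{for all } t\ge0. \tag{3}$$

It is *$\rho$-solvent* in a world if (3) holds there with $N_X$ in place of $\mathbb EN_X$. The Self-Financing TSIM problem is to maximize $PV(X)$ over 1-feasible schedules. We denote the optimum by $\mathrm{OPT}(\mathit{ff})$.

An algorithm *has ratio $\gamma$* if, with probability at least $1/2$, it returns a $\rho$-feasible schedule with $PV(X)\ge\gamma\,\mathrm{OPT}(\mathit{ff})$.

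#### 3.1.1. The sequence $s_t$

The sequence (1) is decreasing, because $s_1<s_0$ and the recursion is monotone. The number $s_t$ is the probability that a branching process with Poisson($\rho$) offspring reaches generation $t$ [23]. Its limit $s_\infty$ is 0 for $\rho=1$. For $\rho>1$ it is the positive root of $s=1-e^{-\rho s}$.

For $x>0$ we have $\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+\frac12+\frac x{12}$. Summing these inequalities along the recursion gives, for $\rho=1$,

$$\frac{2}{t+2+\frac13\ln(t+1)}\le s_t\le\frac2{t+2}. \tag{4}$$

#### 3.1.2. Hardness under the DIC model

**Theorem 3.** Fix $\rho\ge1$, $\varepsilon>0$, a freshness function $\mathit{ff}$, and integers $g,D\ge1$ with $\mathit{ff}(gD-1)>0$. Put

$$\beta=s_g+4\,\frac{\mathit{ff}(gD+D-1)}{\mathit{ff}(gD-1)}.$$

Unless NP ⊆ BPP, no randomized polynomial-time algorithm has ratio $\beta+\varepsilon$ under the DIC model. This holds even if all probabilities are 1, all delays are $D-1$, no path has more than two nodes, $b\ge\sqrt n$, and $n$ exceeds any given constant.

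**Proof.** Let $\mathcal S$ be a family of subsets of an $m$-element universe, and suppose that $k$ of them cover it. Let $\delta\in(0,1/2)$ be a constant, to be chosen later. Call a subfamily of $q$ sets *exceptional* if it covers more than $(1-e^{-q/k}+\delta)m$ elements. We show that the assumed algorithm finds an exceptional subfamily, and then that this contradicts Theorem 2.

*The network.* Put $R=\lceil\rho/\delta\rceil$, $r=1/R$ and $K=\lceil(k+|\mathcal S|)/\delta\rceil$. For $0\le j<g$, let

$$M_j=RkK^{g-j},\qquad a_{j+1}=a_j\,mK^{g-j}.$$

Level $j$, for $0\le j<g$, consists of $a_j$ disjoint gadgets. Each gadget has one node for every set and $M_j$ leaves for every element. A set node has an edge of probability 1 and delay $D-1$ to every leaf of each of its elements.

Level $j$ has $\Lambda_j=a_jmM_j$ leaves, and $B_j=a_jk$ seeds suffice to cover them. By construction,

$$B_{j+1}=r\Lambda_j,\qquad B_{j+1}\ge KB_j,\qquad \Lambda_{j+1}\ge K\Lambda_j.$$

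Set $b=B_0$ and $\Lambda=\Lambda_{g-1}$. Each level has at most as many set nodes as leaves, so $n\le4\Lambda$. Moreover $n=a_0n_1$, where $n_1$ is polynomial in the size of the set system and in $k$. We take $a_0$ to be the larger of $n_1$ and the given constant. Then $n$ is polynomial and $b\ge\sqrt n$.

*The optimum.* At step $jD$, seed a cover in every gadget of level $j$. The leaves of this level become active at step $(j+1)D-1$. They pay $B_{j+1}$, in time for the next level. This schedule is 1-feasible, so

$$\mathrm{OPT}(\mathit{ff})\ge \mathit{ff}(gD-1)\,\Lambda. \tag{5}$$

*Other schedules.* Let $X$ be $\rho$-feasible. Call the steps $jD,\dots,(j+1)D-1$ *epoch $j$*. Let $c_j$ be the number of seeds bought by the end of epoch $j$. Let $\ell_j$ be the number of leaves that receive an edge from one of these seeds, with $\ell_{-1}=0$. Suppose that the sets bought in one gadget by the end of one epoch never form an exceptional subfamily.

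A node that is active by step $(j+1)D-2$ is either a seed or a leaf reached from a seed bought before epoch $j$. Hence

$$N_X\big((j+1)D-2\big)\le c_j+\ell_{j-1}. \tag{6}$$

Feasibility at step $(j+1)D-1$ and $\rho r\le\delta$ now give $(1-\delta)c_j\le\rho(b+r\ell_{j-1})$.

Put $u_j=c_j/B_j$ for $j\le g$, and $v_j=\ell_j/\Lambda_j$ for $j<g$. The leaves counted by $\ell_j$ fall into three groups.

- The levels below $j$ contain at most $\Lambda_j/(K-1)\le2\delta\Lambda_j$ leaves.
- On level $j$, a gadget with $q$ seeded sets contributes at most $(1-e^{-q/k}+\delta)mM_j$ leaves. By concavity, the level contributes at most $(1-e^{-u_j}+\delta)\Lambda_j$.
- On higher levels, each seed reaches at most $mM_j/K$ leaves. These levels contribute at most $c_jmM_j/K=u_j(k/K)\Lambda_j\le\delta u_j\Lambda_j$.

Since $b\le\delta B_j$ for $j\ge1$, we obtain

$$u_0\le\frac{\rho}{1-\delta},\qquad v_j\le1-e^{-u_j}+\delta(3+u_j),\qquad u_{j+1}\le\frac{\rho(v_j+\delta)}{1-\delta}. \tag{7}$$

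The right-hand sides are increasing in $u_j$ and $v_j$ and continuous in $\delta$. At $\delta=0$ they reproduce (1). Therefore $u_j\le\rho s_j+o(1)$ and $v_j\le s_{j+1}+o(1)$ as $\delta\to0$, with error terms that depend only on $\delta$, $\rho$ and $g$. In particular,

$$c_{g-1}\le c_g=u_gr\Lambda=O(\delta)\Lambda,\qquad \ell_{g-2}=O(\delta)\Lambda,\qquad \ell_{g-1}\le(s_g+o(1))\Lambda.$$

Split the nodes by activation time and apply (6) with $j=g-1$ and $j=g$. This gives

$$\begin{aligned}PV(X)&\le \mathit{ff}(0)(c_{g-1}+\ell_{g-2})+\mathit{ff}(gD-1)(c_g+\ell_{g-1})+\mathit{ff}(gD+D-1)\,n\\&\le(\beta+o(1))\,\mathit{ff}(gD-1)\,\Lambda .\end{aligned}$$

Fix $\delta$ so that the last error term is less than $\varepsilon$. By (5), every $\rho$-feasible schedule of value at least $(\beta+\varepsilon)\mathrm{OPT}(\mathit{ff})$ contains an exceptional subfamily. We find it by inspecting each gadget and each epoch $j<g$. Success can be checked, so repetition makes the failure probability exponentially small.

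*Set Cover.* An exceptional subfamily has $q<k\ln(1/\delta)$. With $\alpha=\delta/\ln(1/\delta)$, the fraction of elements that it leaves uncovered is less than

$$e^{-q/k}-\delta\le e^{-q/k-\delta}\le e^{-(1+\alpha)q/k}.$$

Delete the covered elements and repeat. The remaining elements can still be covered by $k$ sets, and at most $m$ iterations are needed. At least one element remains before the last iteration, so the earlier iterations use at most $k\ln m/(1+\alpha)$ sets in total. The last uses at most $k\ln(1/\delta)$. Trying all values of $k$, we approximate Set Cover within $\ln m/(1+\alpha)+\ln(1/\delta)$. By Theorem 2, NP ⊆ BPP. □

### 3.2. Approximation algorithm for the Self-Financing TSIM problem

Let $\mathit{ff}$ vanish from step $T$ on. Let $h$ be a given upper bound on the number of nodes of a path whose total delay is less than $T$. If all delays are positive, we may take $h=T$. Define the *damped freshness function* $\mathit{ff}^*(t)=s_{t+1}\,\mathit{ff}(t)$.

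**Theorem 4.** There is an absolute constant $c$ with the following property. Let $\rho\ge1$ and $0<\varepsilon\le1/2$, and suppose that

$$b\ge c\,h\,T^4\varepsilon^{-3}\ln^2(T/\varepsilon). \tag{8}$$

Under either the DIC or the DLT model, Algorithm 1 runs in time polynomial in the input size, $T$ and $1/\varepsilon$. With probability at least $1-\varepsilon$, it returns a schedule $X$ such that:

1. $X$ is $\rho$-feasible and $PV(X)\ge(1-\varepsilon)\,\mathrm{OPT}(\mathit{ff}^*)$;
2. with probability at least $1-\varepsilon$ over the world, $X$ is $\rho$-solvent and has realized value at least $(1-\varepsilon)\,\mathrm{OPT}(\mathit{ff}^*)$.

The algorithm computes a fractional plan and carries out a share of it that shrinks over time. Buying a share $x$ of the planned seeds earns at least a share $1-e^{-x}$ of the planned revenue. This pays for the same share of the next seeds. A small reserve of seeds, bought at step 0, protects the revenue against chance.

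**Algorithm 1.** Thinned reinvestment

```
Input: G, ff, T, h, b, r, ρ, ε
Output: X
  δ ← ε/(11T);  η ← δ³/(4T);  ρ′ ← (1−δ)⁶ρ;  r′ ← r/(1−δ);  σ_0 ← 1
  for j = 0 to T−1 do
      x_j ← ρ′σ_j;  σ_{j+1} ← 1 − exp(−x_j)
  end
  sample worlds Ω and solve the linear program (10), obtaining z
  let Π be the law of a schedule that contains each (v,j)
      independently with probability 1 − exp(−x_j z_{v,j})
  compute the reserve set H for Π as in Section 3.2.3
  draw X_1 from Π
  return X ← X_1 ∪ (H × {0})
```

We suppress the rounding of exponentials and freshness values to polynomially many bits. Like $s_j$, the sequences $\sigma_j$ and $x_j$ are decreasing. Also,

$$\sigma_t\ge(1-\delta)^{6t}s_t. \tag{9}$$

This follows by induction from $1-e^{-\gamma x}\ge\gamma(1-e^{-x})$, which holds for $0\le\gamma\le1$ and $x\ge0$.

#### 3.2.1. The fractional plan

Let $\Omega$ consist of $\lceil n^2\delta^{-2}\ln(2^{nT+1}T/\delta)\rceil$ independent worlds. Let $\hat N_X(t)$ be the average of $N_X(t)$ over $\Omega$. For each $X$ and $t$, the variable $N_X(t)$ is either identically 0 or always in $[1,n]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

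$$(1-\delta)\,\mathbb EN_X(t)\le\hat N_X(t)\le(1+\delta)\,\mathbb EN_X(t)$$

for all $X\subseteq V\times\{0,\dots,T-1\}$ and all $t<T$. From now on we fix a sample with this property.

For $a=(\omega,w)\in\Omega\times V$, put $A(a,t)=\{(v,j):j+\mathrm{dist}_\omega(v,w)\le t\}$. The program has nonnegative variables $z_{v,j}$ and $y_{a,t}$ for $0\le j,t<T$. Writing $Y_t=|\Omega|^{-1}\sum_ay_{a,t}$, it is

$$\begin{aligned}\text{maximize}\quad&\sum_{t<T}\mathit{ff}(t)\,\sigma_{t+1}Y_t\\ \text{subject to}\quad&\sum_{t<T}y_{a,t}\le1&&\text{for all }a,\\&\sum_{i\le t}y_{a,i}\le\sum_{(v,j)\in A(a,t)}z_{v,j}&&\text{for all }a,t,\\&\sum_{j\le t}\sum_vz_{v,j}\le b+r'\sum_{i<t}Y_i&&\text{for all }t.\end{aligned}\tag{10}$$

Let $L$ be its optimal value.

**Lemma 1.** $L\ge(1-\delta)^{6T+1}\,\mathrm{OPT}(\mathit{ff}^*)$.

**Proof.** Take a 1-feasible schedule $X^*$ and discard its seeds at steps $T$ and later. Let $z$ be its indicator vector. For $a=(\omega,w)$, let $y_{a,t}$ indicate that $\tau_{X^*}(w)=t$ in the world $\omega$. Then

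$$\sum_{i\le t}Y_i=\hat N_{X^*}(t)\ge(1-\delta)\,\mathbb EN_{X^*}(t),$$

so the constraints of (10) hold. By (2), the objective is at least $1-\delta$ times the propagation value of $X^*$ for the nonincreasing function $\mathit{ff}(t)\sigma_{t+1}$. Now apply (9). □

#### 3.2.2. Thinning the plan

Fix an optimal solution of (10), and put $\mu_t=\sum_{i\le t}\sigma_{i+1}Y_i$, with $\mu_{-1}=0$.

**Lemma 2.** Let $X_1\sim\Pi$. For all $t<T$, taking expectations over both $X_1$ and the world,

$$\mathbb EN_{X_1}(t)\ge(1-\delta)\mu_t\qquad\text{and}\qquad\mathbb EC_{X_1}(t)\le\rho'(b+r'\mu_{t-1}).$$

**Proof.** Fix $a$, and let $Z_i$ be the sum of $z_{v,j}$ over $A(a,i)\setminus A(a,i-1)$. Every pair in this set has $j\le i$, and hence $x_j\ge x_i$. By the second constraint of (10) and by (2),

$$I:=\sum_{(v,j)\in A(a,t)}x_jz_{v,j}\ \ge\ \sum_{i\le t}x_iZ_i\ \ge\ \sum_{i\le t}x_iy_{a,i}.$$

The schedule $X_1$ meets $A(a,t)$ with probability $1-e^{-I}$. The function $1-e^{-x}$ is concave and vanishes at 0, and $\sum_iy_{a,i}\le1$. Therefore

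$$1-e^{-I}\ge\sum_{i\le t}y_{a,i}(1-e^{-x_i})=\sum_{i\le t}\sigma_{i+1}y_{a,i}.$$

Summing over $a$ and dividing by $|\Omega|$ gives $\mathbb E\hat N_{X_1}(t)\ge\mu_t$. The accuracy of the sample yields the first claim.

For the second claim, apply (2) to the last constraint of (10):

$$\mathbb EC_{X_1}(t)\le\sum_{j\le t}x_j\sum_vz_{v,j}\le x_0b+r'\sum_{j=1}^tx_jY_{j-1}=\rho'(b+r'\mu_{t-1}).\qquad\square$$

#### 3.2.3. The reserve set

Lemma 2 balances the cash only in expectation. The realized revenue need not be near its mean, since it may depend on a single unreliable edge. The next lemma removes this risk with a number of seeds that does not depend on the size of the schedule.

For $H\subseteq V$, let $N^H(t)$ be the number of nodes activated by step $t$ under $X_1\cup(H\times\{0\})$, where $X_1\sim\Pi$.

**Lemma 3.** Let $t<T$ and $\mu=\mathbb EN^\emptyset(t)$. There is a set $H$ of at most $\lceil4h\delta^{-2}\ln(1/\eta)\rceil$ nodes such that

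$$\Pr\big[N^H(t)<(1-\delta)\mu\big]\le\eta.$$

**Proof.** We may assume $\mu>0$, and we omit the argument $t$. Put

$$\theta=\frac{2\ln(1/\eta)}{\delta\mu},\qquad\Psi(H)=\mathbb E\,e^{-\theta N^H}.$$

We claim that every $H$ satisfies at least one of the following:

- (a) $\Psi(H)\le e^{-\theta(1-\delta/2)\mu}$;
- (b) $\Psi(H\cup\{v\})\le\big(1-\frac{\delta}{2h}\big)\Psi(H)$ for some node $v$.

The claim implies the lemma. Start from $H=\emptyset$, and add a node as in (b) until (a) holds. This takes at most $\lceil2h\theta\mu/\delta\rceil=\lceil4h\delta^{-2}\ln(1/\eta)\rceil$ steps. Markov's inequality then bounds the probability in the lemma by $e^{\theta(1-\delta)\mu}\Psi(H)\le e^{-\theta\delta\mu/2}=\eta$.

To prove the claim, let $\xi_v$ record the live incoming edges of $v$ and the steps at which $X_1$ seeds $v$. The variables $\xi_v$ are independent. Mark each node independently with probability $1-e^{-\theta}$. Let $\mathcal M$ be the event that no marked node is active by step $t$. Then $\Pr[\mathcal M\mid\xi]=e^{-\theta N^H}$, and so $\Pr[\mathcal M]=\Psi(H)$.

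Let $U$ be the set of nodes that have a live path of delay at most $t$ to a marked node. Seeding $v$ at step 0 preserves $\mathcal M$ exactly when $v\notin U$. If (b) fails, we therefore have

$$\Pr[v\in U\mid\mathcal M]<\frac{\delta}{2h}\qquad\text{for all }v. \tag{11}$$

A backward shortest-path search from the marked nodes, stopped at distance $t$, finds $U$ and decides $\mathcal M$. It inspects $\xi_v$ only for $v\in U$. Given its outcome, the variables $\xi_v$ with $v\notin U$ are still independent and have their original laws.

Let $\xi'$ be an independent copy of $\xi$. Let $\xi''$ agree with $\xi$ on $U$ and with $\xi'$ elsewhere. Together with the marks, $\xi''$ has the same law as $\xi$, and it gives the same $U$ and the same event $\mathcal M$.

For each node $w$ that is active by step $t$ under $\xi'$, choose a path from a seed that witnesses this, as a function of $\xi'$ alone. The path has at most $h$ nodes. If it avoids $U$, then $w$ is also active by step $t$ under $\xi''$. Since $\xi'$ is independent of $(U,\mathcal M)$, inequality (11) shows that the path meets $U$ with probability at most $\delta/2$, given $\xi'$ and $\mathcal M$. Summing over $w$,

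$$\mathbb E[N^H\mid\mathcal M]\ge(1-\delta/2)\,\mathbb EN^H\ge(1-\delta/2)\mu.$$

Finally, the function $\varphi(u)=\ln\mathbb Ee^{-uN^H}$ is convex and $\varphi(0)=0$. Hence

$$\ln\Psi(H)=\varphi(\theta)\le\theta\varphi'(\theta)=-\theta\,\mathbb E[N^H\mid\mathcal M]\le-\theta(1-\delta/2)\mu,$$

which is (a). □

The quantity $\Psi$ can be too small to estimate by sampling, so the algorithm uses a different objective. Put $Q_t=(1-\delta)^2\mu_t$ and

$$\Phi(H)=\mathbb E\sum_{t<T,\ Q_t>0}\max\Big\{0,\ 1-\frac{N^H(t)}{Q_t}\Big\}.$$

Let $\hat\Phi$ be the corresponding average over $\lceil\eta^{-2}\ln(2^{n+1}/\delta)\rceil$ fresh samples of $X_1$ and the world. Put $\kappa=T\lceil4h\delta^{-2}\ln(1/\eta)\rceil$. The reserve set $H$ is obtained by $\kappa\lceil\ln(1/\eta)\rceil$ greedy steps on $-\hat\Phi$, stopping early if $H=V$.

**Lemma 4.** If $c$ is large enough, then $|H|\le\delta b$. With probability at least $1-\delta$, the set $H$ satisfies

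$$\Pr\big[N^H(t)<(1-\delta)^3\mu_t\ \text{ for some }t<T\big]\le\delta^2.$$

**Proof.** We have $|H|=O(hT\delta^{-2}\ln^2(T/\delta))$, so the first claim follows from (8).

Apply Lemma 3 to each $t<T$, and let $H^*$ be the union of the resulting sets. Then $|H^*|\le\kappa$, and $\Phi(H^*)\le T\eta$ by Lemma 2. By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\hat\Phi-\Phi|\le T\eta$ on all subsets of $V$.

In each sample, $N^H(t)$ is a monotone submodular function of $H$, and so is $\min\{N^H(t),Q_t\}$. Thus $-\hat\Phi$ is monotone and submodular. Theorem 1 gives $\hat\Phi(H)\le\hat\Phi(H^*)+T\eta\le3T\eta$, and hence $\Phi(H)\le4T\eta=\delta^3$.

On the event in the lemma, the sum inside $\Phi$ exceeds $\delta$. Markov's inequality completes the proof. □

#### 3.2.4. Proof of Theorem 4

All sample sizes and the linear program are polynomial, which gives the running time. Assume that both samples are accurate. This fails with probability at most $2\delta$.

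*Revenue.* Call a world *good* for $X$ if $N_X(t)\ge(1-\delta)^3\mu_t$ for all $t<T$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta$ the drawn schedule has good worlds of total probability at least $1-\delta$. In that case $\mathbb EN_X(t)\ge(1-\delta)^4\mu_t$ for all $t<T$.

*Cost.* The variable $C_{X_1}(t)$ is a sum of independent indicators. By Lemma 2, its mean is at most $\rho'(b+r'\mu_{t-1})$, and this bound is at least $b/2$. By Chernoff's inequality, the variable exceeds $1+\delta$ times this bound for some $t<T$ with probability at most $Te^{-\delta^2b/6}\le\delta$. Otherwise, using $(1+\delta)\rho'\le(1-\delta)^5\rho$,

$$C_X(t)\le\delta b+(1-\delta)^5\rho\,(b+r'\mu_{t-1})\le\rho\big(b+r(1-\delta)^4\mu_{t-1}\big)\qquad\text{for all }t<T.$$

No seeds are bought after step $T-1$. Hence $X$ is $\rho$-feasible, and it is $\rho$-solvent in every good world.

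*Value.* By (2), the realized value in a good world is at least

$$(1-\delta)^3\sum_{t<T}\mathit{ff}(t)\,\sigma_{t+1}Y_t=(1-\delta)^3L.$$

Thus $PV(X)\ge(1-\delta)^4L$. By Lemma 1, both quantities are at least $(1-\delta)^{6T+5}\,\mathrm{OPT}(\mathit{ff}^*)$, and $(1-\delta)^{6T+5}\ge1-11T\delta=1-\varepsilon$. The total failure probability is at most $4\delta\le\varepsilon$. □

## 4. Results and Discussion

We now combine Theorems 3 and 4. All negative statements in this section concern the DIC model and assume NP ⊄ BPP.

### 4.1. Freshness functions with a finite horizon

**Corollary 1.** Fix $\rho\ge1$, $0<\varepsilon\le1/2$ and a freshness function of horizon $T$. On instances satisfying (8), the ratio $s_T-\varepsilon$ is achievable in randomized polynomial time under both models. Under DIC, the ratio $s_T+\varepsilon$ is not.

**Proof.** Since $\mathit{ff}^*\ge s_T\,\mathit{ff}$, Theorem 4 gives the first claim. For the second, apply Theorem 3 with $g=T$ and $D=1$, so that $\beta=s_T$. The hard instances have $h=2$ and $b\ge\sqrt n$, so they satisfy (8) when $n$ is large. □

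Table 1 compares the threshold with the loss that would result from compounding $1-1/e$.

**Table 1.** The approximation threshold for $\rho=1$.

| $T$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $s_T$ | 0.632 | 0.469 | 0.374 | 0.268 | 0.158 | 0.088 |
| $(1-1/e)^T$ | 0.632 | 0.400 | 0.253 | 0.101 | 0.010 | 0.0001 |

The losses do not compound geometrically because they come from overlapping audiences. A campaign reduced to a share $x$ of the plan loses only about a fraction $x/2$ in its next step.

The damping in Theorem 4 is optimal at every step. If a nonincreasing sequence exceeding $s_{t+1}$ at one step $t$ could replace it, we would contradict Corollary 1 for $T=t+1$. Thus, for $\rho=1$, the cost of planning in polynomial time is itself a freshness function, which by (4) is close to the hyperbolic discount $2/(t+3)$.

### 4.2. Exponential freshness

The experiments in [2] use $\mathit{ff}(t)=e^{-\lambda t}$, which has no finite horizon.

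**Corollary 2.** Fix $\lambda>0$, $\rho\ge1$ and $0<\varepsilon<1/2$, and let $\mathit{ff}(t)=e^{-\lambda t}$. Consider instances satisfying (8) with $T=\lceil\lambda^{-1}\ln(n/\varepsilon)\rceil$. The ratio $(1-2\varepsilon)s_T\ge(1-2\varepsilon)s_\infty$ is achievable in randomized polynomial time under both models. Under DIC, the ratio $s_\infty+\varepsilon$ is not, even if all delays are positive.

**Proof.** Activations at step $T$ or later are worth at most $ne^{-\lambda T}\le\varepsilon$ in total, while $\mathrm{OPT}(\mathit{ff})\ge1$. Apply Theorem 4 to $\mathit{ff}$ truncated at $T$.

For the negative claim, Theorem 3 has $\beta=s_g+4e^{-\lambda D}$. This is below $s_\infty+\varepsilon/2$ for large constants $g$ and $D$. The hard instances satisfy (8) for large $n$, because $h=2$, $T=O(\log n)$ and $b\ge\sqrt n$. □

For $\rho=1$, we therefore obtain the ratio $\Omega(1/\log n)$, and no constant ratio is possible. For every $\rho>1$ the threshold is a positive constant that does not depend on $\lambda$. For example, it is about $0.176$ for $\rho=1.1$. The change occurs at the critical point of the branching process.

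### 4.3. Comparison with the Time-Sensitive Greedy algorithm

A natural alternative is to spend all available cash at every step with the greedy rule of [2]. This has no positive ratio, even for $T=2$ and arbitrarily large capital.

Fix $r$ and a freshness function of horizon 2. Take a large supply of two kinds of stars, with all probabilities or weights equal to 1. A fast star has $M$ leaves at delay 0. A slow star has $\lceil2M\mathit{ff}(0)/\mathit{ff}(1)\rceil$ leaves at delay 1.

At step 0 the greedy rule buys slow stars, whose leaves pay too late to be reinvested. Its total value is $O(Mb)$. Buying fast stars at both steps gives $\Omega(M^2b)$. The ratio tends to zero as $M$ grows.

## 5. Conclusions

We studied time-sensitive campaigns whose revenue pays for their later seeds. Given sufficient initial capital, a fractional plan that is thinned over time achieves, up to $\varepsilon$, the survival probability of a Poisson branching process. It does so under both delayed models and remains solvent with high probability. Under the DIC model the ratio is optimal unless NP ⊆ BPP.

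Several questions remain open. The hard instances give a leaf many incoming edges of probability 1, so they do not determine the threshold under DLT. For finite horizons they use zero delays, and a positive minimum delay may allow a better ratio. Condition (8) is demanding, and we have not tried to minimize it. For exponential freshness and $\rho=1$, we do not know whether the order $1/\log n$ is optimal. Finally, all our schedules, including the benchmark, are fixed in advance. A comparison with policies that react to the observed cascade would need a different relaxation.
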